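# THE BLOCKED ROUTE: HOW DETACHING NEIGHBOUR GRADIENTS CAN ERASE THE SPECTRAL CUE IN SERIAL SPECTRAL–SPATIAL MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a serial spectral–spatial model, one encoder processes every pixel and a head classifies the encoded patch. A recently proposed remedy for suppressed spectral learning blocks the encoder gradients that come from the neighbours. We determine how far this remedy extends for a shared linear bottleneck encoder and a learned linear head, trained in continuous time on the population logistic loss. The initialization fixes an explicit critical head rate. Below it, blocked training reaches every positive loss level whenever the centre spectra are linearly separable with a margin, whatever the neighbours contain. Above it, there is such a distribution, with a weak cue, on which blocked training converges to chance and the encoder's output becomes independent of the label. Unblocked training fits that distribution from almost every initialization. The example has no planted shortcut: all pixels carry the same cue, and the noise is stationary and blurred. For same-label Gaussian patches with product covariance and an optimally fitted head, which may be a ReLU network, we show that the blocked update is the true descent direction multiplied by the centre pixel's kriging weight. Smooth noise can make this weight negative, and blocked training is then exactly gradient ascent.

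## 1 INTRODUCTION

Hyperspectral classifiers often compress each pixel's spectrum with a shared encoder and pass the encoded neighbourhood to a spatial head. Anonymous (2026) show that a head which fits the context quickly can stop the encoder from learning the centre pixel's own cue. One of their most effective interventions detaches the neighbours' codes from the encoder gradient. With a head slowed by a factor of 256, this raises probe accuracy from 0.63 to 0.91 on tissue spectra with constructed context. It gives no consistent gain with a fast head, and the gain does not replicate on a second dataset.

Their theory for the intervention is Corollary A.1(ii). In a two-site model, blocked training reaches the target margin at every head rate and always moves the spectral coefficient in the right direction. That model reads the centre through a fixed coefficient and gives each site its own encoder coordinate. The authors point out that their networks have neither property (their Remark A.1).

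We ask what survives when the centre readout is learned and the encoder is shared. Blocked training then need not decrease the loss, because an update computed at the centre also changes the neighbours' codes. One might still expect an encoder trained only through the centre to learn the centre's cue. It can instead remove that cue completely.

**Contributions.**

- **A sharp threshold.** For a linear bottleneck encoder $W$ and a linear head with centre readout $h_0$, let $\kappa_c=h_0^\top(WW^\top)^{-1}h_0$ at initialization. At head rates below $\kappa_c$, blocked training fits every centre-separable distribution, with average loss $O(\log^2T/T)$. At every rate above $\kappa_c$, it erases the cue of some centre-separable distribution (Theorem 1).
- **An exact mechanism.** On the Gaussian patches of Section 2 with an optimal head, blocking multiplies the encoder gradient by a number $\chi$ that depends only on the spatial noise covariance (Theorem 2). On a $3\times3$ patch, white noise gives $\chi=1/9$ and a $(1,2,1)$ row blur gives $\chi=-1/9$. Finely sampled smooth noise with a small enough white component also gives $\chi<0$ (Proposition 1).
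- **Scope and a repair.** When $\chi<0$, every sufficiently fast linear head erases a cue of any given amplitude, from any initial accessibility below one (Theorem 3). Freezing the centre readout restores an average-loss guarantee at every rate (Proposition 2).

**Related work.** Incomplete gradients are known to misbehave. Temporal-difference learning can diverge (Baird, 1995; Tsitsiklis & Van Roy, 1997), and Tallec & Ollivier (2017) exhibit a wrong-sign truncated gradient in a system built with opposing influences. In our example all sites carry the same signal, and training converges to a full-rank encoder that holds no label information.

The closest analyses concern self-supervised learning. Tian et al. (2021) prove that the balance law of Du et al. (2018) survives a stop-gradient, and our invariant is an instance of theirs. Their scalar condition for avoiding collapse has the same form as $\kappa>\kappa_c$. For neighbour blocking the safe side is the opposite one, and we show in every dimension that the boundary is sharp. Tang et al. (2023) show that an optimal predictor with a semi-gradient conserves the encoder's Gram matrix and, for symmetric transitions, improves a trace objective. In our optimal-head limit the Gram matrix is also conserved, yet the representation becomes useless. Yao et al. (2026) study a classification model in which a stop-gradient suppresses collapse. Min et al. (2021) and Pang et al. (2026) analyse layer imbalance and layer-wise rates under true gradients.

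Our positive result adapts the perceptron argument of Novikoff (1962). Its dependence on $T$ matches the logistic-regression bound of Ji & Telgarsky (2019). Negative kriging weights (Deutsch, 1996) and classifier weights that serve to cancel noise (Haufe et al., 2014) are classical. We know of no earlier work on their consequence for blocked training.

## 2 MODEL, TRAINING RULES, AND WHAT COUNTS AS ERASURE

**Serial model.** A patch is a matrix $X=[x_p]\in\mathbb R^{S\times n}$ with centre $p=0$, label $Y\in\{-1,1\}$ and $\mathbb E\|X\|^2<\infty$. Unmarked norms are Euclidean or Frobenius. The encoder is $W\in\mathbb R^{K\times S}$ with $1\le K<S$, and the head is $H=[h_p]\in\mathbb R^{K\times n}$. The margin, loss and residual are
$$q=Y\sum_p h_p^\top Wx_p,\qquad \mathcal L=\mathbb E\,\ell(q),\quad \ell(q)=\log(1+e^{-q}),\qquad \varrho=\frac1{1+e^{q}}.$$

**Two training rules.** Put $d_p=\mathbb E[\varrho\,Yx_p]$. Under both rules the head follows $\dot h_p=\kappa Wd_p$, where $\kappa>0$ is the head rate. The encoder follows
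$$\text{open: }\ \dot W=\sum_p h_pd_p^\top,\qquad\qquad \text{blocked: }\ \dot W=h_0d_0^\top .$$
The open rule is ordinary gradient flow. The blocked rule results from detaching $Wx_p$ for all $p\ne0$. Both vector fields are $C^1$ with linear growth, so solutions exist for all time.

**Homogeneous patches.** Our examples model the interior of a region of one class. The label is uniform, and
$$x_p=\alpha Yu+\xi_p,\qquad \mathbb E\,\xi_p\xi_{p'}^\top=C_{pp'}\Sigma. \tag{1}$$
Here $\alpha>0$, $u$ is a unit vector, $C\succ0$, and $\xi$ is centred Gaussian and independent of $Y$. The cue is either *noisy*, $\Sigma=I$, or *clean*, $\Sigma=I-uu^\top$. Define
$$k=C^{-1}\mathbf 1,\qquad \nu=\mathbf 1^\top k>0,\qquad \chi=k_0/\nu .$$
We call $\chi$ the *kriging weight* of the centre. It is the centre's coefficient in the best linear unbiased estimate of a constant mean.

The *row-blurred patch* is the $3\times3$ case in which spatially white noise is filtered along rows by $(1,2,1)$. Its rows are independent, each with covariance
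$$C_{\rm row}=\begin{pmatrix}6&4&1\\4&6&4\\1&4&6\end{pmatrix},\qquad C_{\rm row}\,(2,-1,2)^\top=10\cdot\mathbf 1 .$$
Hence $k_0=-1/10$, $\nu=9/10$ and $\chi=-1/9$.

**Fit, accessibility, erasure.** A distribution is *centre-separable* if $Yu^\top x_0\ge\gamma$ almost surely, for some unit $u$ and some $\gamma>0$. A clean cue qualifies with $\gamma=\alpha$. A run *fits* if it reaches every loss threshold $L^*>0$. Accessibility is $\pi_u(W)=\|P_{\mathrm{row}(W)}u\|^2$, the quantity called $h_u$ by Anonymous (2026). A run *erases* the cue if $Wu\to0$.

Under (1), $Wu=0$ makes the whole encoded patch independent of $Y$. No probe and no retrained head can then do better than chance.

## 3 MAIN RESULT: A SHARP HEAD-RATE THRESHOLD

All proofs are in Appendix A.

**Theorem 1 (Head-rate threshold for blocked training).** *Take a $3\times3$ patch, any $W(0)$ of rank $K$ and any $H(0)$. Evaluate at $t=0$*
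$$\kappa_c=h_0^\top(WW^\top)^{-1}h_0,\qquad D=WW^\top-\frac{h_0h_0^\top}{\kappa},\qquad U_0=\frac{\|H\|^2}{2\kappa}.$$

**(a) Fit.** *Let $\kappa<\kappa_c$, so that the least eigenvalue of $D$ is $-\delta^2$ for some $\delta>0$. On every centre-separable distribution, the blocked flow satisfies*
$$\int_0^T\mathcal L\,dt\ \le\ U_0+1+\frac{\log T}{\gamma\sqrt\kappa}\,\log\frac{8(U_0+T)}{\delta^2}\qquad(T\ge1). \tag{2}$$
*In particular it fits. If also $X$ is bounded and $\|x_0\|\le1$, then $\liminf_{t\to\infty}\pi_u(W(t))\ge\gamma^2$.*

**(b) Erasure.** *Let $\kappa>\kappa_c$ and $L^*<\log2$. Let $u$ be any unit vector with $\pi_u(W(0))<1-\kappa_c/\kappa$; such vectors exist because $K<S$. For all sufficiently small $\alpha>0$, the blocked flow on the row-blurred patch with a clean cue satisfies*
$$\mathcal L(t)>L^*\ \text{ for all }t\ge0,\qquad \mathcal L(t)\to\log2,\qquad W(t)u\to0 .$$
*The same holds, on the same distribution, throughout a neighbourhood of the initialization.*

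**(c) Open control.** *On the distribution in (b), at every $\kappa>0$, the open flow has $\mathcal L(t)\to0$ from Lebesgue-almost every initialization.*

**Proof sketch.** The blocked flow conserves $D$. Below the threshold, $D$ has a negative direction, along which $h_0$ can never change sign. The encoder therefore accumulates the cue as a perceptron does, and it grows exponentially in the integrated residual. The head norm grows at most like $\sqrt t$ and controls the encoder through $D$. So the integrated residual is logarithmic in $t$, which yields (2).

Above the threshold, $D\succ0$. The encoder keeps full rank, and the head can track its optimum. That optimum subtracts the centre pixel in order to cancel noise in the neighbours. Seen through the centre alone, the cue therefore appears harmful. The encoder removes it and, being shared, removes it from all nine pixels.

The distribution need not be chosen after seeing the encoder.

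**Corollary 1 (One distribution, both outcomes).** *Fix $K$, $H(0)$ and rates $0<\kappa_-<\|h_0(0)\|^2<\kappa_+$. Let $W(0)$ have independent $\mathcal N(0,1/S)$ entries, and let $u$ be deterministic. There is $\alpha>0$, independent of $S$, for which the following holds with probability tending to one as $S\to\infty$. On the row-blurred patch with a clean cue, the blocked flow has $\limsup_t\pi_u=1$ at rate $\kappa_-$ and $\pi_u\to0$ at rate $\kappa_+$.*

**Reach and limits of the theorem.** The finite fitting time in Corollary A.1(ii) of Anonymous (2026) extends to all centre-separable data when $\kappa<\kappa_c$, with a bound that does not involve the neighbours' distribution. It extends to no rate above $\kappa_c$.

Part (a) does not say that the fitted classifier ignores context, or that its loss is monotone. A very slow head also has a cost. In Example A.1 the loss starts at $\log2$ and climbs above $\kappa^{-1/2}$, and the order $1/\kappa$ of the first term in (2) is attained.

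## 4 HOMOGENEOUS CONTEXT: WHEN BLOCKING REVERSES THE GRADIENT

**Optimal heads.** The mechanism does not depend on a linear parameterization of the head. For a general head $g$ acting on the codes $z_p=Wx_p$, the blocked update is $\dot W=\mathbb E[\varrho\,Y\,\nabla_{z_0}g\;x_0^\top]$. Let $\mathcal B(W)$ be the least loss that any function of the encoded patch can achieve.

**Theorem 2 (Blocking rescales the gradient by $\chi$).** *Consider (1) with either cue, and let $W$ have rank $K$ and $\pi_u(W)<1$. Let the head minimize the loss over any class of continuous functions that contains the linear ones. Then the blocked update is*
$$\dot W=-\chi\,\nabla\mathcal B(W).$$
*Along this flow $WW^\top$ is constant. If $\chi<0$, then $\pi_u$ decreases to zero exponentially and $\mathcal B$ increases to $\log 2$.*

ReLU heads of width at least two form such a class.

**Smooth noise.** Negative values of $\chi$ are not peculiar to one blur kernel.

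**Proposition 1.** *Let the $n$ sites form a subset of $\mathbb Z^2$ that contains $0$ and is symmetric under $p\mapsto-p$. Let $\varphi$ be a $C^2$ stationary covariance function on $\mathbb R^2$, with $\Lambda=-\nabla^2\varphi(0)$. For pixel spacing $\epsilon$ and fixed $\tau>0$, put $C_{pp'}=\varphi(\epsilon(p-p'))+\tau\epsilon^2\,1_{\{p=p'\}}$. Then*
$$\lim_{\epsilon\to0}\chi=\frac1n\Big(1-\frac1{2\tau}\sum_p p^\top\Lambda p\Big).$$

For an isotropic field on a $3\times3$ patch, the limit is negative when the white-noise variance is asymptotically less than six times the smooth component's mean squared difference between adjacent pixels.

**Finite rates.** We return to the linear head, trained jointly with the encoder.

**Theorem 3 (Finite-rate dynamics).** *Consider (1), and assume $\chi<0$ in (a) and (b).*

**(a) Erasure.** *For every $R\ge1$ there are $c_0,c_1,c_2>0$, depending only on $R$ and $C$, with the following property for either cue. Suppose that $\alpha\le R$, $\kappa\ge1/R$, $\alpha\le c_0\kappa$, and that initially*
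$$\|W\|_{\rm op}\le R,\qquad\|H\|\le R,\qquad W(I-uu^\top)W^\top-h_0h_0^\top/\kappa\ \succeq\ I/R. \tag{3}$$
*Then the blocked flow converges to a point with $H=0$ and a full-rank encoder. For all $t\ge0$,*
$$\|W(t)u\|\le c_2\Big(\|W(0)u\|+\frac\alpha\kappa\Big)e^{-c_1\alpha^2t},\qquad \mathcal L(t)\ge\log2-c_2\alpha^2\|W(t)u\|^2 .$$

**(b) No other full-rank limit.** *Let the cue be noisy, let $\alpha,\kappa>0$ be arbitrary, and let $W(0)$ have rank $K$ and $\pi_u<1$. If the blocked flow converges to a point with a full-rank encoder, then $Wu=0$ and $H=0$ at that point.*

**(c) Open control.** *For either cue, any $C\succ0$ and any $\alpha,\kappa>0$, the loss of the open flow tends to the Bayes loss of the unencoded patch from almost every initialization.*

Given any $\alpha$, any head and any full-rank encoder with $\pi_u<1$, the hypotheses of (a) hold with one $R$ for all large $\kappa$. Thus even a strong cue in an encoder pretrained to $\pi_u=0.99$ is erased by a fast enough head.

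**A repair.** The failure requires the centre readout to be learned.

**Proposition 2 (Frozen centre readout).** *Freeze $h_0\ne0$ and train the other parameters by the blocked rule. For every distribution, $\kappa>0$, $T>0$ and $\theta\in\mathbb R^S$,*
$$\frac1T\int_0^T\mathcal L\,dt\le\mathbb E\,\ell(Y\theta^\top x_0)+\frac1{2T}\bigg(\frac{\|W(0)^\top h_0-\theta\|^2}{\|h_0\|^2}+\frac1\kappa\sum_{p\ne0}\|h_p(0)\|^2\bigg).$$

## 5 LIMITATIONS AND CONCLUSION

**Conclusion.** With a shared linear encoder and a learned linear head, blocking is guaranteed to fit centre-separable data below $\kappa_c$ and at no rate above it. Above the threshold it can destroy a cue that ordinary training learns.

**Recommendation.** The blocking experiments of Anonymous (2026) use separately drawn donor spectra, which remove the local noise correlation behind our example. Before carrying the method to natural neighbourhoods, estimate the sign of $\chi$. For a linear head, freezing the centre readout makes the long-run average loss no worse than that of any centre-only linear classifier.

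**Limitations.** The encoder is linear, time is continuous, and the erasure results use the population loss under (1). Nonlinear heads are covered only at their optimum. Theorem 1(b) uses a weak cue; for a strong cue we prove erasure only at sufficiently large rates. We do not settle $\kappa=\kappa_c$, nor the long-run behaviour of slow heads on noisy cues beyond Theorem 3(b). We ran no experiments and do not claim to explain the failed replication reported by Anonymous (2026).

## A PROOFS

Write $r=\mathbb E\varrho$ and $U=\|H\|^2/(2\kappa)$. Let $\mathbf e_p$ be the basis vector of site $p$, and let $\mathsf h$ be the binary entropy in nats.

### A.1 General distributions

Under the blocked rule,
$$\tfrac{d}{dt}WW^\top=h_0(Wd_0)^\top+(Wd_0)h_0^\top=\kappa^{-1}\tfrac d{dt}h_0h_0^\top,$$
so that
$$WW^\top=D+h_0h_0^\top/\kappa\qquad\text{for all }t. \tag{4}$$
Under either rule, $\dot U=\sum_ph_p^\top Wd_p=\mathbb E[\varrho q]$. Since $\ell(q)=-\log(1-\varrho)$ and $q=\log\frac{1-\varrho}{\varrho}$, we have $\ell(q)+\varrho q=\mathsf h(\varrho)$. By concavity,
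$$\mathcal L+\dot U=\mathbb E\,\mathsf h(\varrho)\le\mathsf h(r)\le\log2. \tag{5}$$
We repeatedly use the following fact: for $M\succ0$ and $c\ge0$, the inequality $yy^\top\preceq cM$ holds if and only if $y^\top M^{-1}y\le c$.

**Proof of Theorem 1(a).** By that fact, $\kappa<\kappa_c$ gives $D$ a negative eigenvalue. Let $v$ be a unit eigenvector for $-\delta^2$, and put $b=v^\top h_0$ and $z=v^\top Wu$. By (4),
$$b^2=\kappa\big(\delta^2+\|W^\top v\|^2\big)\ge\kappa(\delta^2+z^2).$$
Thus $b$ never vanishes. Choose the sign of $v$ so that $b>0$. Centre-separability gives $\dot z=b\,u^\top d_0\ge\gamma br$, and hence
$$\frac d{dt}\operatorname{arsinh}\frac z\delta=\frac{\dot z}{\sqrt{\delta^2+z^2}}\ge\gamma\sqrt\kappa\,r .$$
Since $\delta^2+z^2\le b^2/\kappa\le2U$, we have $|\operatorname{arsinh}(z/\delta)|\le\frac12\log(8U/\delta^2)$. By (5), $U(t)\le U_0+t$. Therefore
$$\int_0^Tr\,dt\le\frac1{\gamma\sqrt\kappa}\log\frac{8(U_0+T)}{\delta^2}.$$
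Also $\mathsf h(r)\le r\log(e/r)\le r\log T+1/T$, where the last step is $y\log(e/y)\le1$ at $y=rT$. Integrating (5) and using $U(T)\ge0$ proves (2).

Now let $X$ be bounded with $\|x_0\|\le1$, so that $\|d_p\|=O(r)$. If $\int_0^\infty r$ were finite, Grönwall's inequality would bound the parameters. Then $r$ would be bounded below, a contradiction. Since $b\ge\delta\sqrt\kappa$, it follows that $J(t)=\int_0^tbr\to\infty$.

We have $z(t)\ge z(0)+\gamma J(t)$. From $\frac d{dt}W^\top v=b\,d_0$ and $\|d_0\|\le r$ we get $\|W^\top v\|\le\|W(0)^\top v\|+J(t)$. The last claim follows from $\pi_u\ge z^2/\|W^\top v\|^2$. □

**Example A.1 (The cost of a slow head).** Take $K=1$, two sites with $x_0=x_1=Yu$, and zero inputs and readouts elsewhere. Let $W(0)$ be a unit row orthogonal to $u$, and start from $(h_0,h_1)=(1,-3)$. Then $\kappa_c=1$.

With $a=Wu$, the blocked flow is $\dot a=h_0\varrho$ and $\dot h_0=\dot h_1=\kappa a\varrho$. In terms of $y=\sqrt\kappa\int_0^t\varrho$, its solution is
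$$a=\frac{\sinh y}{\sqrt\kappa},\qquad h_0=\cosh y,\qquad h_1=\cosh y-4,\qquad q=\frac{2\sinh y\,(\cosh y-2)}{\sqrt\kappa}.$$
While $\cosh y\le2$ we have $\varrho\ge1/2$, so $\cosh y$ reaches $2$ before time $3/\sqrt\kappa$. At $\cosh y=5/4$ the loss exceeds $-q=\frac98\kappa^{-1/2}$. At $\cosh y=2$, $U$ has fallen from $5/\kappa$ to $4/\kappa$. Since $\mathcal L\ge-\dot U$ by (5), the integrated loss by then is at least $1/\kappa$.

**Proof of Proposition 2.** We use the potential argument of online convex optimization (Zinkevich, 2003). Let
$$V=\frac{\|W^\top h_0-\theta\|^2}{2\|h_0\|^2}+\frac1{2\kappa}\sum_{p\ne0}\|h_p\|^2 .$$
As $\frac d{dt}W^\top h_0=\|h_0\|^2d_0$, we get $\dot V=\mathbb E[\varrho\,(q-Y\theta^\top x_0)]$. Convexity of $\ell$ and $\ell'(q)=-\varrho$ bound this by $\mathbb E\,\ell(Y\theta^\top x_0)-\mathcal L$. Integrate and use $V(T)\ge0$. □

### A.2 Homogeneous patches and optimal heads

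Under (1), put $a=Wu$, $G=W\Sigma W^\top$ and $\tilde r=\mathbb E[\varrho(1-\varrho)]$. The margin is Gaussian, with mean $m=\alpha a^\top H\mathbf 1$ and standard deviation $s=\|\Sigma W^\top HC^{1/2}\|$. Gaussian integration by parts gives
$$d_p=\alpha r\,u-\tilde r\,\Sigma W^\top HC\mathbf e_p. \tag{6}$$
If $W$ has rank $K$, then $\pi_u=a^\top(WW^\top)^{-1}a$. If also $\pi_u<1$, then $G\succ0$ for either cue.

The blocked flow preserves these two conditions. Together they say that $N=W(I-uu^\top)$ has rank $K$. By (6), $N$ solves the linear equation $\dot N=-\tilde r\,h_0(HC\mathbf e_0)^\top N$, which preserves rank.

When $G\succ0$, the encoded patch given $Y$ is a nondegenerate Gaussian, with mean $\alpha Ya\mathbf 1^\top$ and covariance $C\otimes G$. Its log-odds is the linear head
$$H^*(W)=2\alpha\,G^{-1}a\,k^\top. \tag{7}$$
At this head, $m=s^2/2=2\alpha^2\nu\,a^\top G^{-1}a$. The quantity $a^\top G^{-1}a$ equals $\pi_u$ for a noisy cue and $\pi_u/(1-\pi_u)$ for a clean cue. So $\mathcal B$, and the value of $r$ at $H^*$, are positive continuous functions of $\pi_u\in[0,1)$. Since $\ell(q)\ge\log2-q/2$,
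$$\mathcal L\ge\mathcal B(W)\ge\log2-\alpha^2\nu\,a^\top G^{-1}a. \tag{8}$$

**Proof of Theorem 2.** The conditional logistic loss is uniquely minimized by the log-odds. An optimal head therefore agrees with (7) almost everywhere, and by continuity everywhere.

Let $P=\Pr(Y=1\mid WX)$. At this head, $r=\mathbb E[2P(1-P)]=2\tilde r$. Also $H^*C\mathbf e_p=2\alpha G^{-1}a$ for every $p$. Hence (6) gives the same vector at every site:
$$d_p=d:=\alpha r\,(u-\Sigma W^\top G^{-1}a).$$
The open update is $2\alpha\nu\,G^{-1}a\,d^\top$. It equals $-\nabla\mathcal B(W)$, because $\nabla_H\mathcal L=0$ at $H^*$. The blocked update is $2\alpha k_0\,G^{-1}a\,d^\top$, which is $\chi$ times the open one.

Since $Wd=0$, the matrix $WW^\top$ is constant. Substituting $\dot a=2\alpha k_0(u^\top d)\,G^{-1}a$ gives
$$\dot\pi_u=4\alpha^2k_0\,r\,(1-\pi_u)^{\pm1}\,\|(WW^\top)^{-1}a\|^2 .$$
The exponent is $+1$ for a noisy cue. It is $-1$ for a clean cue, where $G^{-1}a=(WW^\top)^{-1}a/(1-\pi_u)$. If $k_0<0$, then $\pi_u$ stays in $[0,\pi_u(W(0))]$ and satisfies $\dot\pi_u\le-c\,\pi_u$ for some $c>0$. Finally $\dot{\mathcal B}=-\chi\|\nabla\mathcal B\|^2\ge0$, and $\mathcal B=\log2$ at $\pi_u=0$. □

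**Proof of Proposition 1.** The vector $k/\nu$ minimizes $w^\top Cw$ on the hyperplane $\sum_pw_p=1$. On that hyperplane, Taylor expansion of the even function $\varphi$ gives
$$\epsilon^{-2}\big(w^\top Cw-\varphi(0)\big)\ \longrightarrow\ \tau\|w\|^2-\sum_pw_p\,p^\top\Lambda p+\Big\|\Lambda^{1/2}\sum_pw_p\,p\Big\|^2 .$$
The coefficients of these quadratics converge and the limit is strictly convex, so the minimizers converge. The first two terms are minimized by
$$w_p=\frac1n+\frac1{2\tau}\Big(p^\top\Lambda p-\frac1n\sum_{p'}p'^\top\Lambda p'\Big).$$
This vector is symmetric under $p\mapsto-p$, so it also makes the nonnegative third term vanish. Evaluate it at $p=0$. □

### A.3 Erasure at finite rates

**Proof of Theorem 3(a).** We build a two-time-scale Lyapunov function, in the manner of Khalil (2002, Chapter 11). The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide positive constants depending only on $R$ and $C$.

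*Step 1: a region with uniform bounds.* Let $\Gamma=WW^\top$ for a noisy cue and $\Gamma=D$ for a clean cue. Measure the cue and the lag of the head by
$$\psi=(a^\top\Gamma^{-1}a)^{1/2},\qquad \eta=\|H-H^*(W)\| .$$
By (3), $I/R\preceq D\preceq R^2I$ and $a(0)a(0)^\top\preceq(1-R^{-3})D$. As $\Gamma\succeq D$, this gives $\psi(0)^2\le1-R^{-3}$.

Set $\bar\psi=(1-R^{-3}/2)^{1/2}$. While $\psi\le\bar\psi$, equation (4) gives $G\succeq D$ for a noisy cue and $G\succeq D-aa^\top\succeq(1-\psi^2)D$ for a clean cue. In both cases $G\succeq I/(2R^4)$ and $\|H^*\|\lesssim\alpha\psi$. In particular $\eta(0)\le\bar\eta$ for a constant $\bar\eta$.

Work on the maximal time interval on which $\psi\le\bar\psi$ and $\eta\le\bar\eta+1$. There $\|H\|\lesssim\eta+\alpha\psi\lesssim1$. By (4) and $\kappa\ge1/R$, also $\|W\|_{\rm op}\lesssim1$, so $\|a\|\asymp\psi$. Every head on the segment from $H^*$ to $H$ has $|m|,s\lesssim1$. In particular $r\asymp1$.

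*Step 2: the head tracks its optimum.* On that segment, the second derivative of $\mathcal L$ in a unit head direction $M$ is $\mathbb E[\ell''(q)\langle M,YWX\rangle^2]$. The variable $\langle M,YWX\rangle$ is Gaussian with variance $\operatorname{tr}(M^\top GMC)\gtrsim1$. Its absolute value exceeds half its standard deviation with probability at least $0.6$. Also $|q|\le|m|+2s$ with probability at least $0.75$. Both events hold with probability at least $0.35$, so the second derivative is $\gtrsim1$. Hence
$$\langle\nabla_H\mathcal L,\,H-H^*\rangle\gtrsim\eta^2 .$$
By (6), $\|d_0\|\lesssim\alpha+\eta$, so
$$\|\dot W\|\lesssim(\eta+\alpha\psi)(\alpha+\eta)\lesssim\eta+\alpha^2\psi .$$
Differentiating (7) gives $\|\dot H^*\|\lesssim\alpha\|\dot W\|\lesssim\alpha\eta+\alpha^3\psi$. Now use $\dot H=-\kappa\nabla_H\mathcal L$, and take $c_0$ small enough to absorb the term $\alpha\eta$. We obtain constants $c_3,c_4>0$ with
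$$\dot\eta\le-c_3\kappa\,\eta+c_4\alpha^3\psi. \tag{9}$$

*Step 3: the cue decays.* For a clean cue, $\dot a=\alpha r\,h_0$ and $\Gamma$ is constant. For a noisy cue, direct differentiation gives
$$\tfrac12\tfrac d{dt}\psi^2=(a^\top\Gamma^{-1}h_0)\;u^\top(I-P_{\mathrm{row}(W)})\,d_0,$$
and by (6) the last factor is $\alpha r(1-\psi^2)$. In both cases,
$$\tfrac12\tfrac d{dt}\psi^2=\alpha r\omega\;a^\top\Gamma^{-1}h_0,\qquad \omega=\begin{cases}1&\text{(clean)},\\1-\psi^2&\text{(noisy)},\end{cases} \tag{10}$$
and $\omega\asymp1$. We claim that
$$a^\top\Gamma^{-1}h_0\le-c\,\alpha\psi^2+O(\psi\eta)\qquad\text{for a constant }c>0.$$
For a noisy cue, this follows from $h_0=2\alpha k_0\Gamma^{-1}a+O(\eta)$ and $k_0<0$.

For a clean cue, put $D'=D+(\|h_0\|^2/\kappa)I$. By (4) and (7),
$$(D'-aa^\top)h_0=Gh_0=2\alpha k_0a+O(\eta).$$
Since $D'-aa^\top\succeq I/(2R^4)$, the Sherman–Morrison formula gives
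$$h_0=\frac{2\alpha k_0\,D'^{-1}a}{1-a^\top D'^{-1}a}+O(\eta),$$
with denominator in $(0,1]$. The matrices $D$ and $D'$ commute and have eigenvalues $\asymp1$, so $a^\top D^{-1}D'^{-1}a\gtrsim\psi^2$. This proves the claim. With (10), it gives constants $c_5,c_6>0$ such that
$$\dot\psi\le-c_5\alpha^2\psi+c_6\alpha\,\eta. \tag{11}$$

The functions $\psi$ and $\eta$ are locally Lipschitz, and (9) and (11) hold almost everywhere. This includes their zeros, where any existing derivative is zero and the relevant right-hand side is nonnegative.

*Step 4: closing the argument.* Let $V=\psi+\lambda\eta$ with $\lambda=2c_6\alpha/(c_3\kappa)$. By (9) and (11),
$$\dot V\le-(c_5-c_4\lambda\alpha)\,\alpha^2\psi-\tfrac12c_3\kappa\,\lambda\eta .$$
We have $\lambda\lesssim c_0$, $\alpha\le R$ and $\kappa\ge\alpha^2/(Rc_0)$. For small $c_0$, therefore, $\dot V\le-\frac12c_5\alpha^2V$, and
$$\psi(t)\le(\psi(0)+\lambda\bar\eta)\,e^{-c_5\alpha^2t/2}<\bar\psi .$$
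By (9), again for small $c_0$,
$$\eta(t)\le\max\{\bar\eta,\ c_4\alpha^3/(c_3\kappa)\}<\bar\eta+1 .$$
The trajectory therefore never leaves the region of Step 1.

Thus $\psi$, $\eta$, $\|H\|$ and $\|\dot W\|$ all decay exponentially. The flow converges, and at the limit $H=0$ and $WW^\top=D\succ0$. The two stated bounds follow from $\|a\|\asymp\psi$ and (8). □

**Proof of Theorem 3(b).** By Section A.2, $W(t)$ has rank $K$ and $\pi_u<1$ for all $t$. The derivation of (10) for a noisy cue needs nothing more, so
$$\frac d{dt}\log(1-\pi_u)=-2\alpha r\,a^\top(WW^\top)^{-1}h_0 .$$
The limit is an equilibrium with $G\succ0$. Strict convexity in $H$ forces $H=H^*$ there. The right-hand side therefore tends to $-4\alpha^2k_0r\|(WW^\top)^{-1}a\|^2$, evaluated at the limit. This is positive unless $a=0$. Since $\log(1-\pi_u)\le0$ for all $t$, we must have $a=0$, and then $H=H^*=0$. □

**Proof of Theorem 1(b).** At $t=0$ we have $aa^\top\preceq\pi_uWW^\top$ and $h_0h_0^\top\preceq\kappa_cWW^\top$. The matrix in (3) is therefore at least $(1-\pi_u-\kappa_c/\kappa)WW^\top\succ0$. Choose $R\ge\max\{1,1/\kappa\}$ so that (3) holds on a neighbourhood of the initialization. The row-blurred patch has $\chi<0$, so Theorem 3(a) applies for all small $\alpha$. It gives erasure, $\mathcal L\to\log2$, and $\inf_t\mathcal L\ge\log2-O(\alpha^2)>L^*$. □

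**Proof of Corollary 1.** As $S\to\infty$, $W(0)W(0)^\top\to I$ and $W(0)u\to0$ in probability. Hence $\kappa_c\to\|h_0(0)\|^2$.

At rate $\kappa_+$, condition (3) holds with a fixed $R$ with probability tending to one. The constants of Theorem 3(a) do not depend on $S$, so one small $\alpha$ gives $\pi_u\to0$.

At rate $\kappa_-$, Theorem 1(a) gives $\liminf_t\mathcal L=0$. Since $\mathcal L\ge\mathcal B$, and $\mathcal B$ is a positive continuous function of $\pi_u\in[0,1)$, this forces $\limsup_t\pi_u=1$. □

### A.4 The open flow

We use two published results.

1. (Łojasiewicz, 1963.) For a polynomial $Q$ and a compact set, there are $\vartheta\in[\frac12,1)$ and $c>0$ such that $\|\nabla Q\|\ge c|Q|^\vartheta$ at all points of the set where $|Q|$ is sufficiently small.
2. (Lee et al., 2019.) For a $C^1$ diffeomorphism of Euclidean space, call a fixed point unstable if the Jacobian there has an eigenvalue of modulus greater than one. The points whose iterates converge to an unstable fixed point form a null set.

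**Proof of Theorems 3(c) and 1(c).** The open flow does not increase $\mathcal L$, and it satisfies $\frac d{dt}\frac12\|W\|^2=\dot U$. In this proof, hidden constants may depend on the trajectory.

*Step 1: a trajectory with $\mathcal L\ge\log2$ for all $t$ converges.* By (5),
$$0\le\log2-\mathbb E\,\mathsf h(\varrho)\le-\dot U .$$
So the trajectory is bounded and the middle term is integrable. That term is also uniformly continuous in $t$, so it tends to zero. It vanishes only when $m=s=0$. Hence $\zeta:=|m|+s^2\to0$.

Let $Q=-m/2+s^2/8$, a polynomial in $(W,H)$. Taylor expansion gives $r=\frac12+O(\zeta)$ and $\tilde r=\frac14+O(\zeta)$, as well as
$$\mathcal L-\log2=Q+O(\zeta^2),\qquad \nabla\mathcal L=-r\nabla m+\tfrac12\tilde r\,\nabla s^2=\nabla Q+O(\zeta). \tag{12}$$
Consequently,
$$\langle\nabla_H\mathcal L,H\rangle=(\mathcal L-\log2)+\tfrac18s^2+O(\zeta^2),\qquad m=\tfrac14s^2-2(\mathcal L-\log2)+O(\zeta^2).$$
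As $\mathcal L\ge\log2$, these give $\zeta\le10\langle\nabla_H\mathcal L,H\rangle+O(\zeta^2)$. Thus $\zeta\lesssim\|\nabla\mathcal L\|$ for large $t$.

Result 1 and (12) now give $(\mathcal L-\log2)^\vartheta\lesssim\|\nabla\mathcal L\|$. If $\mathcal L$ ever equals $\log2$, the trajectory is stationary. Otherwise $-\frac d{dt}(\mathcal L-\log2)^{1-\vartheta}\gtrsim\|\nabla\mathcal L\|$, so the trajectory has finite length. Either way it converges to a critical point with $m=s=0$.

*Step 2: such trajectories start in a null set.* At that critical point, $\Sigma W^\top H=0$ and $d_p=\alpha u/2$ for all $p$. Criticality then gives $Wu=0$ and $H\mathbf 1=0$. For a unit $v\in\mathbb R^K$ and $\lambda>0$, perturb the point to $(W+\epsilon vu^\top,\ H+\epsilon\lambda v\mathbf e_0^\top)$. Then
$$m=\alpha\lambda\epsilon^2,\qquad s^2=\epsilon^2\big\|(\Sigma uv^\top H+\lambda\Sigma W^\top v\mathbf e_0^\top)C^{1/2}\big\|^2+O(\epsilon^3).$$
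There are three cases.

- For a clean cue, $\Sigma u=0$. Take any $v$ and small $\lambda$.
- For a noisy cue with $W\ne0$, take $v$ in the column space of $W$, so that $v^\top H=0$, and take small $\lambda$.
- For a noisy cue with $W=0$, take any $v$ and large $\lambda$.

In each case $Q\le-c\epsilon^2$ for small $\epsilon$ and some $c>0$. By (12), the Hessian of $\mathcal L$ has a negative eigenvalue. The linearized flow is minus this Hessian times a positive diagonal matrix, so it has a positive eigenvalue. Apply result 2 to the time-one map.

Thus almost every trajectory eventually has $\mathcal L<\log2$. Since $\mathcal L\ge\ell(m)$, it then has $m\ge m_0>0$ from some time on.

*Step 3: clean cue.* Here $\dot a=\alpha r\,H\mathbf 1$, so $a^\top\dot a=rm$. By (5), $\|W\|^2\le\|W(0)\|^2+2t$. For large $t$,
$$-\dot{\mathcal L}\ge\|\dot a\|^2\ge\frac{r^2m_0^2}{\|W(0)\|^2+2t}.$$
So $\int_0^\infty r^2/(1+t)\,dt<\infty$. Dominated convergence gives $T^{-1}\int_0^Tr^2\to0$, and hence $\bar r_T:=T^{-1}\int_0^Tr\to0$. By monotonicity of $\mathcal L$, equation (5) and concavity,
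$$\mathcal L(T)\le U_0/T+\mathsf h(\bar r_T)\to0 .$$
This also proves Theorem 1(c).

*Step 4: noisy cue.* The loss is a convex function of $\Theta=W^\top H$. It is coercive because $YX$ has full support, so $\Theta$ stays bounded. The open flow conserves $D_{\rm o}=WW^\top-HH^\top/\kappa$, and
$$\|\Theta\|^2=\operatorname{tr}(D_{\rm o}HH^\top)+\|HH^\top\|^2/\kappa .$$
Hence $H$ and $W$ stay bounded, and the trajectory has a limit point that is critical. There $m\ge m_0$, so $H\mathbf 1\ne0$.

Write $\Delta=[d_p]=\alpha r\,u\mathbf 1^\top-\tilde r\,W^\top HC$. Criticality means $\Delta H^\top=0$ and $W\Delta=0$. The first equation places $u$ in the row space of $W$, and with it every column of $\Delta$. The second then forces $\Delta=0$. Since $\Delta=-\nabla_\Theta\mathcal L$, this point minimizes the loss over all linear logits. The Bayes logit is linear, so the monotone loss $\mathcal L(t)$ tends to the Bayes loss. □
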